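# Optimal Kernel Dictionaries for Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online multiple kernel learning, federated or not, competes with the best of $P$ preselected kernels. This guarantee is only as good as the dictionary, which is usually a grid of Gaussian bandwidths. In this paper, we determine how large a dictionary must be to compete with *every* kernel in each of the three standard Gaussian families on $\mathbb R^d$, with average regret $\varepsilon$ and models of norm at most $C$. For one bandwidth in a range of ratio $\Lambda$, the optimal size is $\Theta(1+\min\{\sqrt d,\log(1/\varepsilon)\}\log\Lambda/C^2)$. It is attained by non-Gaussian kernels, and selection from a Gaussian grid can need exponentially more. For kernels that select relevant coordinates, the optimal tradeoff is $\log P\cdot\log(C/\varepsilon)=\Theta(d\log(1/\varepsilon))$, until one explicit kernel suffices at $\log C=\Theta(\sqrt{d\log(1/\varepsilon)})$. For an unknown full metric, we obtain a third tight tradeoff, governed by the square root of the condition number. The lower bounds in all three laws hold for dictionaries of arbitrary continuous kernels.

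## I. Introduction

In online federated learning (OFL), $K$ nodes receive streaming data and maintain one global model through a server. Kernel methods suit this task because they learn nonlinear functions by convex updates. Their accuracy, however, depends on a kernel that must be chosen before any data arrive.

Online multiple kernel learning addresses this difficulty with a dictionary of $P$ kernels [2]. Chae and Hong [1] brought it to OFL through MK-OFL, which deploys one kernel at each time. Later work improved the communication and computation costs [3]–[5]. All of these results measure regret against the dictionary itself. Chae and Hong observed that a dictionary should be rich enough to contain an adequate kernel while avoiding near-duplicates, and they left its construction open [1, Sec. V].

Existing theory does not settle this question. Continuous kernel families can be optimized directly [6] and have statistical guarantees [7], [8], but the search over their parameters is nonconvex. Bandwidth grids are adaptive in fixed dimension [9], yet the inclusion between two Gaussian spaces costs a factor exponential in $d$ [10]. Dictionaries of low-dimensional kernels are used in [11], [12], without a worst-case guarantee against all product kernels. On the negative side, a *single* kernel has well-known limitations [13]–[16]. Applied to the average of a dictionary, they bound only $PC^2$. They therefore say nothing once $P$ exceeds the squared norm that one kernel needs.

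In this paper, we solve the dictionary construction problem for the three standard Gaussian families. Let $L=\log(1/\varepsilon)$. Our contributions are the following.

- **One bandwidth.** We construct a dictionary whose size is optimal up to a constant factor. In any dimension, $O(1+\log T\log\Lambda)$ kernels give regret $O(K\sqrt{T\log(eP)})$ against all bandwidths in the range. In contrast, selection from a fixed Gaussian grid, including that of [1], has linear regret in high dimension.

- **One kernel per coordinate.** For automatic relevance determination (ARD), we prove the tight law $\log P=\Theta(dL/\log(C/\varepsilon))$. At its endpoint, one efficiently computable kernel replaces all $2^d$ coordinate subsets, and learning takes time $\exp(O(\sqrt{dL}))$. The intermediate savings require combining kernels: selection needs $2^{\Theta(d)}$ of them.

- **A full metric.** For condition number $\Lambda$ and $n=\sqrt\Lambda L$, the least norm achievable with $P$ kernels satisfies $\log C=\Theta\big(n\log\frac d{n+\log P}\big)$. Thus, when $n\le d^{0.99}$, even $\exp(d^{0.99})$ kernels improve on one kernel by only a constant factor in $\log C$.

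## II. Preliminaries

We write $[N]=\{1,\dots,N\}$ and use natural logarithms. Constants $c,c',c_1,\dots$ and those hidden in $O,\Omega,\Theta$ are absolute. The *weight* of a polynomial is the sum of the absolute values of its coefficients, and $T_j$ is the $j$th Chebyshev polynomial.

### A. Overview of kernel spaces

A *kernel* is a continuous positive semidefinite function $\kappa$ on $\mathbb R^d\times\mathbb R^d$ with $\kappa(x,x)\le1$. The unit ball of its reproducing kernel Hilbert space is $\mathcal B(\kappa)$. We write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is positive semidefinite. For a finite signed measure $\alpha$, let $\|\alpha\|_1$ be its total variation, and let
$$\|\alpha\|_\kappa=\sup_{g\in\mathcal B(\kappa)}\int g\,d\alpha=\Big\|\int\Phi\,d\alpha\Big\|=\Big(\iint\kappa\,d\alpha\,d\alpha\Big)^{1/2},$$
where $\Phi(x)=\kappa(x,\cdot)$ is the feature map.

For a positive semidefinite matrix $A$ and $z=x-x'$, the Gaussian kernel is
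$$h_A(x,x')=e^{-z^{\mathsf T}Az}=\mathbb E\cos(v^{\mathsf T}z),\qquad v\sim\mathcal N(0,2A).$$
We abbreviate $h_{\gamma I}$ to $h_\gamma$. If $\hat\alpha$ is the Fourier transform of $\alpha$, then $\|\alpha\|_{h_A}^2=\mathbb E|\hat\alpha(v)|^2$. Comparing the densities of $v$ gives
$$0\prec A\preceq A'\quad\Longrightarrow\quad h_A\preceq\sqrt{\det A'/\det A}\;h_{A'}.\tag{1}$$

### B. Problem Formulation

At time $t$, the server fixes a model $\hat f_t$, and each node $k$ then observes $(x_{k,t},y_{k,t})$. The regret against a family $\mathcal F$ of kernels is
$$\mathcal R_T=\sum_{t,k}\mathcal L(\hat f_t(x_{k,t}),y_{k,t})-\inf_{h\in\mathcal F,\ f\in\mathcal B(h)}\sum_{t,k}\mathcal L(f(x_{k,t}),y_{k,t}).$$
A dictionary $\kappa_1,\dots,\kappa_P$ need not be contained in $\mathcal F$. It can be used by *selection*, as in [1], or by *combination*, as in [2]. The corresponding model classes are
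$$\mathrm{Sel}=\bigcup_pC\,\mathcal B(\kappa_p),\qquad \mathrm{Com}=\Big\{\sum_pg_p:\ \sum_p\|g_p\|_{\kappa_p}\le C\Big\}.$$

The dictionary is **$(C,\varepsilon)$-adequate** by selection if every $f\in\bigcup_{h\in\mathcal F}\mathcal B(h)$ is uniformly within $\varepsilon$ of a member of $\mathrm{Sel}$. Adequacy by combination is defined with $\mathrm{Com}$. The least sizes of such dictionaries are $P_{\rm sel}\ge P_{\rm com}$. We study the following families.

1. $\mathcal F_{\rm iso}=\{h_\gamma:1\le\gamma\le\Lambda\}$.
2. A *product family* offers $M\ge2$ kernels with values in $[0,1]$ on each coordinate, and consists of their $M^d$ products. The basic case is $\mathcal F_{\rm ard}$, which consists of the kernels $\exp(-\sum_{i\in Z}z_i^2)$ for $Z\subseteq[d]$.
3. $\mathcal F_{\rm met}=\{h_A:I\preceq A\preceq\Lambda I\}$.

## III. Methods

We give one construction for each family. None depends on the data.

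### A. The Proposed Jittered Dictionary

Let $m=\min\{\sqrt d,L\}$ and $P=1+\lfloor m\log\Lambda\rfloor$. With a standard Cauchy variable $\zeta$, define
$$\kappa_p=\mathbb E\,h_{\exp((p-1+\zeta)/m)},\qquad p\in[P].\tag{2}$$
To draw a random feature [17] of $\kappa_p$, one draws a fresh $\zeta$ and then a Gaussian frequency at the resulting bandwidth.

### B. The Proposed Block Dictionary

Let $\deg_\eta(b)$ be the least degree of a polynomial within $\eta$ of $u_1\cdots u_b$ on $\{0,1\}^b$. By [18], [19],
$$\deg_\eta(b)=\Theta\big(\sqrt{b\log(1/\eta)}\big),\qquad 2^{-b}\le\eta\le1/3.\tag{3}$$
The upper bound also holds for smaller $\eta$, since $\deg_\eta(b)\le b$.

Fix $b\in[d]$ and split the coordinates into $b$ blocks of size at most $2d/b$. Let $q(u)=\sum_Sq_S\prod_{l\in S}u_l$ be such an approximation with $\eta=\varepsilon^2/2$ and degree $r=\deg_\eta(b)$. By averaging over permutations, take $q$ symmetric, and let $W$ be its weight.

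*(i) Block dictionary:* Draw $N=\lceil8(b+1)W^2/\varepsilon^4\rceil$ independent sets $S$ with probabilities $|q_S|/W$. For each drawn $S$, include every product of offered kernels over the coordinates in the blocks of $S$.

*(ii) Single kernel:* Take $b=d$, and let $\bar h_i$ be the average of the $M$ kernels on coordinate $i$. Use the ANOVA kernel [20]
$$\kappa=\frac1{r+1}\sum_{j=0}^r\binom dj^{-1}\sum_{|S|=j}\ \prod_{i\in S}\bar h_i.\tag{4}$$
The recursion for elementary symmetric polynomials evaluates (4) in $O(d(M+r))$ operations.

### C. The Proposed Metric Dictionary

Fix $\theta\in(0,1/2]$. Let $J=\lceil40\sqrt\Lambda L\rceil$, and let $\gamma_i=i/(30L)$ for $J\le i\le2J$.

*(i) Single kernel:* Use the average of the isotropic kernels $h_{(1+\theta)\gamma_i}$.

*(ii) Modulated dictionary:* For each $i$, draw $Q$ independent vectors $v\sim\mathcal N(0,(1+2\theta)\gamma_iI)$ and include the kernels $e^{-\gamma_i\|z\|^2/2}\cos(v^{\mathsf T}z)$. Appendix G specifies $Q$.

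**Remark 1.** Low-degree approximation of a product underlies approximate inclusion–exclusion [21] and agnostic learning of conjunctions [22]. Its degree–weight tradeoff is studied in [23], [24]. We apply these ideas to kernels, and Lemma 1 below transfers them to entire infinite-dimensional unit balls.

## IV. Regret Analysis

We work under the following conditions.

**Assumption 1.** *The loss is convex and 1-Lipschitz in the prediction.*

**Assumption 2.** *The models lie in $\mathrm{Sel}$ or $\mathrm{Com}$, with $C\ge1$.*

**Assumption 3.** *The accuracy $\varepsilon$ is below a sufficiently small absolute constant.*

Assumption 2 is the counterpart of the norm bound in [1]. Kernels are evaluated exactly, so a random-feature implementation adds its own approximation error.

Each lower bound exhibits a signed measure that some target kernel detects and that all $P$ dictionary kernels nearly miss. When $P$ is exponentially large, a second-moment argument is too weak for this. We instead bound high moments of $\|\alpha\|_\kappa$ for a random $\alpha$, uniformly over all kernels $\kappa$. Hypercontractivity plays a related role in communication complexity [25], [26].

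### A. Main results

We first show that adequacy is the right notion for regret.

**Proposition 1.** *(a) If a dictionary is $(C,\varepsilon)$-adequate by selection or combination, an OFL algorithm with models in the corresponding class achieves, on every fixed data sequence,*
$$\mathbb E\mathcal R_T\le K\big(\varepsilon T+2C\sqrt{T\log(eP)}\big).$$
*(b) If it is not $(C,\varepsilon)$-adequate by combination, there is a noiseless i.i.d. stream on which every algorithm with models in $\mathrm{Com}$ has $\mathbb E\mathcal R_T>\varepsilon KT$ for all $T$, under the absolute loss.*

**Theorem 1 (one bandwidth).** *For $\mathcal F_{\rm iso}$ with $\Lambda>1$ and $C\ge17$, both $P_{\rm sel}$ and $P_{\rm com}$ are*
$$\Theta\Big(1+\frac{\min\{\sqrt d,L\}\log\Lambda}{C^2}\Big).$$
*If $2\varepsilon+C/\sqrt d<1/40$, every dictionary of isotropic Gaussian kernels that is adequate by selection has*
$$P\ge\frac{\log\Lambda}{80\,(2\varepsilon+C/\sqrt d)}.$$

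**Theorem 2 (one kernel per coordinate).** *Let $\ell=\log(C/\varepsilon)$. There are constants $c,c'>0$ with the following properties.*

*(a) If $\ell\le c\sqrt{dL}$, then for $\mathcal F_{\rm ard}$,*
$$\log P_{\rm com}=\Theta(dL/\ell),\qquad\log P_{\rm sel}=\Theta(d).$$
*In the same range, every product family has $\log P_{\rm com}=O(dL\log M/\ell)$.*

*(b) If $\log C\ge c'\sqrt{dL}\log M$, the single kernel (4) is adequate for the product family.*

**Theorem 3 (full metric).** *There is a constant $c>0$ with the following property. Let $\Lambda\ge2$, $n=\sqrt\Lambda L$ and $n+\log P\le cd$. The infimum $C^\star$ of those $C$ for which some $P$ kernels are $(C,\varepsilon)$-adequate for $\mathcal F_{\rm met}$ by combination satisfies*
$$\log C^\star=\Theta\Big(n\log\frac d{n+\log P}\Big).$$

Proposition 1 turns these into learning guarantees.

**Corollary 1.** *(a) With $\varepsilon=\Theta(T^{-1/2})$, the dictionary (2) has $P=O(1+\log T\log\Lambda)$ and gives $\mathbb E\mathcal R_T=O(K\sqrt{T\log(eP)})$ against $\mathcal F_{\rm iso}$, in every dimension.*

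*(b) If $L\le d$, online gradient descent with the kernel (4) gives $\mathcal R_T\le2\varepsilon KT$ against a whole product family for some $T=\exp(O(\sqrt{dL}\log M))$ and all larger horizons. It uses $\mathrm{poly}(T,K,d,M)$ operations.*

**Remark 2.** The upper bounds of Theorem 2 also cover continuous ARD, where $A$ is diagonal with entries in $\{0\}\cup[1,\Lambda]$. Round each nonzero entry up to a power of $e^{1/d}$. This gives $M\le3+d\log\Lambda$ and, by (1), multiplies $C$ and $\varepsilon$ by at most $e^{1/4}$.

### B. Proof of Proposition 1

Say that $h$ is *covered with mass $W$* if some symmetric function $h'$ satisfies
$$\sup|h-h'|\le\varepsilon^2,\qquad h'\preceq\sum_p\lambda_p\kappa_p,\qquad\lambda_p\ge0,\quad\sum_p\lambda_p\le W.$$

**Lemma 1.** *(a) A bounded continuous $f$ is uniformly within $\varepsilon$ of a member of $\mathrm{Com}$ if and only if*
$$\int f\,d\alpha\le C\max_p\|\alpha\|_{\kappa_p}+\varepsilon\|\alpha\|_1\tag{5}$$
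*for all finitely supported $\alpha$. In that case (5) holds for all finite signed measures.*

*(b) If $h$ is covered with mass $C^2$, this is true of every $f\in\mathcal B(h)$. If the cover uses one kernel, the approximant lies in $\mathrm{Sel}$.*

**Proof:** See Appendix A.

For selection, run projected online gradient descent in each ball $C\mathcal B(\kappa_p)$ on the node-averaged loss, and draw the deployed kernel by Hedge. Gradients have norm at most 1, and in each round the $P$ losses lie in an interval of length $2C$. The two procedures therefore have regrets at most $C\sqrt T$ and $C\sqrt{2T\log P}$ [27], [28].

For combination, deploy the Hedge average of the $P$ models, and give both procedures the loss linearized at that average. A linear functional has the same minimum on $\mathrm{Com}$ as on $\mathrm{Sel}$, so the same bounds hold. In both cases, replacing the comparator by its approximant costs at most $\varepsilon$ per sample. This proves (a).

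For (b), Lemma 1 gives a target $f$ and a measure $\alpha$ with $\|\alpha\|_1=1$ that violate (5). Draw $x$ from $|\alpha|$ and set $y=f(x)$. Then $f$ has zero loss, while every $g\in\mathrm{Com}$ has expected loss at least $\int(f-g)\,d\alpha>\varepsilon$. ∎

### C. Proof of Theorem 1

**Lemma 2.** *Every $h\in\mathcal F_{\rm iso}$ is covered with mass $288$ by one kernel of (2).*

**Lemma 3.** *Every dictionary that is adequate for $\mathcal F_{\rm iso}$ by combination has $PC^2=\Omega(m\log\Lambda)$.*

**Lemma 4.** *Let $\kappa_p=h_{\gamma_p}$ and $\vartheta(u)=(1+2u/d)^{-d/2}$. For $\gamma>0$, let $f=h_\gamma(0,\cdot)$ and $\mu=\frac12\delta_0+\frac12\mathcal N(0,I/(\gamma d))$. Every $g\in\mathrm{Sel}$ satisfies*
$$2\,\mathbb E_\mu|f-g|\ge\min_p|\vartheta(1)-\vartheta(\gamma_p/\gamma)|-C/\sqrt d.$$

**Proof:** See Appendices B–D.

Split the kernels (2) into groups of $\lfloor C^2/288\rfloor$, the last possibly smaller, and replace each group by its average. Lemmas 1 and 2 give the upper bound on $P_{\rm sel}$. Lemma 3 gives the lower bound on $P_{\rm com}$.

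For a Gaussian dictionary, some $\gamma\in[1,\Lambda]$ has $|\log(\gamma_p/\gamma)|\ge\log\Lambda/(2P)$ for all $p$. The function $\vartheta$ is decreasing, and $-u\vartheta'(u)\ge ue^{-u}/(1+2u)\ge1/40$ on $[1/e,e]$. Lemma 4 therefore yields
$$2\varepsilon+C/\sqrt d\ge\tfrac1{40}\min\{1,\log\Lambda/(2P)\},$$
which proves the last claim. ∎

### D. Proof of Theorem 2

Let $f_Z(x)=\exp(-\sum_{i\in Z}x_i^2)$. It has norm 1 for the corresponding kernel of $\mathcal F_{\rm ard}$.

**Lemma 5.** *With positive probability, the block dictionary covers every kernel of the product family with mass $\exp(O(\sqrt{bL}))$. Its size satisfies*
$$\log P=O\big(L+\sqrt{bL}+d\sqrt{L/b}\,\log M\big).$$
*The kernel (4) covers every kernel of the family with mass $\exp(O(\sqrt{dL}\log M))$.*

**Lemma 6.** *If every $f_Z$ is within $\varepsilon$ of $\mathrm{Com}$, then for each integer $1\le b\le d/16$,*
$$\log P\ge\frac d{16b}\big(\deg_{2\varepsilon}(b)-\ell\big).$$

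**Proof:** See Appendices E and F.

Part (b) follows from Lemmas 1 and 5.

For the upper bounds in (a), fix a small constant $a$ and then a large constant $c_1$. The full family is adequate by selection and has $\log P=d\log M$, which suffices if $\ell\le c_1L$. Otherwise $C^2\ge e^\ell$, and $b=\lfloor a\ell^2/L\rfloor$ lies in $[d]$. The mass in Lemma 5 is then at most $C^2$, and $\log P=O(\ell+dL\log M/\ell)$. The second term dominates because $\ell^2\le dL$.

For the lower bound, (3) gives a constant $a_0\in(0,1]$ with $\deg_{2\varepsilon}(b)\ge a_0\sqrt{bL}$ whenever $b\ge2L$. Choose $b=\lceil4\ell^2/(a_0^2L)\rceil$. Then $\deg_{2\varepsilon}(b)\ge2\ell$, and $b\le d/16$ if $c$ is small. Lemma 6 gives
$$\log P\ge\frac{d\ell}{16b}=\Omega(dL/\ell).\tag{6}$$

Finally, suppose that $P\le2^{d/10}$ kernels are adequate by selection. One of them approximates $f_Z$ for at least $2^{0.9d}$ sets $Z$. Since $\sum_{j\le d/4}\binom dj\le2^{0.82d}$, the Sauer–Shelah lemma shows that these sets shatter some $I\subseteq[d]$ with $|I|>d/4$. On the coordinate subspace $\mathbb R^I$, this one kernel approximates every $f_Z$ with $Z\subseteq I$. After halving $c$, this contradicts (6) in dimension $|I|$. ∎

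### E. Proof of Theorem 3

**Lemma 7.** *The single kernel of Section III-C covers every $h\in\mathcal F_{\rm met}$ with mass $\exp(O(n\log(1/\theta)+\theta d))$. With positive probability, the modulated dictionary covers them all with mass $\exp(O(n\log(1/\theta)))$, and*
$$\log(\text{its size})\le2\theta d+O(n\log(1/\theta)+\log d).$$

**Lemma 8.** *Under the hypotheses of Theorem 3, adequacy by combination implies*
$$\log\frac C\varepsilon\ge\frac{n_0}4\Big(\log\frac d{n+\log P}-O(1)\Big),\qquad n_0=1+\lfloor n/6400\rfloor.$$

**Proof:** See Appendices G and H.

Since $L\le n\le6400n_0$, Lemma 8 gives the lower bound when $c$ is small.

If $\log P\le\sqrt{nd}$, use the single kernel with $\theta=n/d$. It has $\log C=O(n\log(d/n))$, which is the claimed order because $n+\log P\le2\sqrt{nd}$.

If $\log P>\sqrt{nd}$, use the modulated dictionary with $\theta=\log P/(4d)$. Its log-size is at most $\frac12\log P+O(n\log(d/n)+\log d)$. For small $c$, the last term is below $\frac12\sqrt{nd}$, so at most $P$ kernels are used. Moreover, $\log C=O(n\log(4d/\log P))$, which is the claimed order because $n\le\log P$. ∎

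## V. Numerical Example

We evaluate Lemma 4 for the dictionary of [1], whose 11 Gaussian kernels have $\sigma_p^2=10^{p-6}$. The values below are computed in closed form; no experiments were run.

Place the target at the geometric midpoint of two neighboring bandwidths. As $d$ grows, $\vartheta(u)$ decreases to $e^{-u}$. Hence, for $d\ge10$,
$$\vartheta(\sqrt{10})\le0.087,\qquad0.367\le\vartheta(1)\le0.402,\qquad\vartheta(1/\sqrt{10})\ge0.728.$$
On noiseless i.i.d. data from $\mu$, every selection algorithm thus has absolute-loss regret
$$\mathbb E\mathcal R_T\ge KT\Big(0.14-\frac C{2\sqrt d}\Big).$$
This is linear in $T$ once $d>13C^2$.

Random features do not remove the effect. For the measures $\alpha_p$ of Appendix D, the squared norm under the random-feature kernel has mean at most $1/d$. The bound therefore holds for any number of features, with $C\sqrt{11}$ in place of $C$.

By comparison, at most 107 jittered kernels cover the same range $\Lambda=10^{10}$ with $C=17$ and $\varepsilon=0.01$, in every dimension. Here we use that Lemma 2 needs only $\varepsilon\le1/e$.

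## VI. Conclusion

We have determined the optimal tradeoff between dictionary size, model norm and regret for the three standard Gaussian families. The bounds are tight up to constant factors for one bandwidth, and up to constant factors in the exponent for coordinate selection and full metrics. We made no attempt to optimize these constants. Two questions remain open: the exact dependence on $M$ in Theorem 2, and the range $n+\log P>cd$ in Theorem 3.

## Appendix A: Proof of Lemma 1

Auxiliary notation is local to each appendix.

The supremum of $\int g\,d\alpha$ over $\mathrm{Com}$ is $C\max_p\|\alpha\|_{\kappa_p}$. Thus (5) is necessary for every finite signed $\alpha$.

Conversely, let $S\subset\mathbb R^d$ be finite. The right side of (5) is the support function of the compact convex set $\mathrm{Com}|_S+[-\varepsilon,\varepsilon]^S$, so this set contains $f|_S$. The set $\{(g_p):\sum_p\|g_p\|_{\kappa_p}\le C\}$ is weakly compact, and point evaluations are weakly continuous. The finite intersection property gives one approximant for all of $\mathbb R^d$.

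For (b), a cover gives $\|\alpha\|_h^2\le C^2\max_p\|\alpha\|_{\kappa_p}^2+\varepsilon^2\|\alpha\|_1^2$, which implies (5). For a cover by one kernel, apply this to that kernel alone. ∎

## Appendix B: Proof of Lemma 2

In Appendices B–D, let $\phi(s)=\exp(-e^s)$ and $Y=\log(\chi_d^2/d)$. The function $\phi$ is $1/e$-Lipschitz, and a frequency $v$ of $h_\gamma$ has $\log\|v\|^2=\log(2\gamma d)+Y$. The digamma function $\Psi$ satisfies $\log x-1/x\le\Psi(x)\le\log x$ and $\Psi'(x)\le1/x+1/x^2$. Since $\mathbb EY=\Psi(d/2)-\log(d/2)$ and $\operatorname{Var}Y=\Psi'(d/2)$,
$$\operatorname{Var}Y\le6/d,\qquad\mathbb EY^2\le10/d.\tag{7}$$

Let $w(s)=m/(\pi(1+m^2s^2))$. From $1+(a+b)^2\le(1+a^2)(2+b^2)$ we get
$$w(s-t)\ge w(s)/(2+m^2t^2).\tag{8}$$
Put $\tilde h=\int w(s)h_{\gamma e^s}\,ds$. Some center $(p-1)/m$ is within $1/m$ of $\log\gamma$, so (8) gives $\tilde h\preceq3\kappa_p$. It remains to cover $h_\gamma$ by $\tilde h$ with mass 96.

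*Case $m=\sqrt d$.* By Stirling's bound, the density of $Y$ satisfies
$$\rho(y)\le\sqrt{d/(4\pi)}\,\exp\big(-\tfrac d2(e^y-1-y)\big).$$
Let $u=\sqrt d|y|$. Since $e^y-1-y\ge y^2/(2+|y|)$, the exponential is at most $e^{-u^2/(4+2u)}\le e^{1-u/2}\le9/(1+u^2)$. Hence $\rho\le8w$. By (7), (8) and Jensen's inequality, $\rho*w\ge w/12$. Thus $\rho\le96\,\rho*w$. Both spectral measures are rotation invariant, so $h_\gamma\preceq96\tilde h$.

*Case $m=L$.* The de la Vallée Poussin kernel
$$V(s)=\frac{\cos2ms-\cos4ms}{2\pi ms^2}$$
has $0\le\hat V\le1$, with $\hat V=1$ on $[-2m,2m]$. Also $|V(s)|\le\min\{3m/\pi,1/(\pi ms^2)\}\le4w(s)$. Hence $h'=\int V(s)h_{\gamma e^s}\,ds\preceq4\tilde h$.

The Fourier transform of $-\phi'$ is $\Gamma(1-i\xi)$, so
$$\phi(t)-\phi(t+s)=\frac1{2\pi}\int\Gamma(1-i\xi)e^{i\xi t}\,\frac{e^{i\xi s}-1}{i\xi}\,d\xi.$$
Integrate against $V(s)$. Fubini's theorem applies because the last fraction has modulus at most $\sqrt{2|s|/|\xi|}$. Using $|\Gamma(1-i\xi)|^2=\pi\xi/\sinh\pi\xi$ and $m\ge1$,
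$$\Big|\phi(t)-\int V(s)\phi(t+s)\,ds\Big|\le\frac1\pi\int_{2m}^\infty\sqrt{\frac\pi{\xi\sinh\pi\xi}}\,d\xi\le e^{-\pi m}\le\varepsilon^2.$$
Taking $t=\log(\gamma\|z\|^2)$ gives $|h_\gamma-h'|\le\varepsilon^2$ for $z\ne0$. At $z=0$ both equal 1. ∎

## Appendix C: Proof of Lemma 3

*A narrow spectral bump.* Let $r$ be the largest odd integer not exceeding $\max\{1,m/7\}$, so $r\ge m/21$. Define the polynomial
$$q(y)=4y(1-y)\frac{T_r(2y-1)}{r(2y-1)}=\sum_jq_jy^j.$$
Its roots lie in $[0,1]$, so its weight is $|q(-1)|\le3\cdot6^r\le18/\sqrt\varepsilon$. With $2y-1=\sin\tau$, we have $|q|=\cos^2\tau\,|\sin r\tau|/(r|\sin\tau|)$.

Let $\beta(s)=q(\phi(s+\log\log2))$. Since $\log(1/y)\ge1-y$,
$$\int\beta^2\,ds\le\int_0^1\frac{q(y)^2}{y(1-y)}\,dy\le2\int_{-\pi/2}^{\pi/2}\frac{\sin^2r\tau}{r^2\sin^2\tau}\,d\tau=\frac{2\pi}r.\tag{9}$$

We also have $\mathbb E\beta(Y)^2\ge c_0^2$ for a constant $c_0>0$. For $r=1$, this holds because $\beta$ is a fixed positive continuous function and $\Pr(|Y|\le5)\ge0.6$. For $r>1$, we have $r\le\sqrt d/7$, so (7) gives $\Pr(|Y|\le e/(4r))\ge1/2$. On this event $|2y-1|\le1/(2r)$, and hence $|q|\ge1/2$.

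For $s\in[0,\log\Lambda]$, let
$$\alpha_s=\sum_jq_j\,\mathcal N\Big(0,\frac{j\log2}{e^sd}I\Big),\qquad\text{so that}\quad\hat\alpha_s(v)=\beta\Big(\log\frac{\|v\|^2}{2d}-s\Big).$$
Every translate $\alpha$ of $\alpha_s$ has $\|\alpha\|_{h_{e^s}}\ge c_0$ and $\varepsilon\|\alpha\|_1\le18\sqrt\varepsilon\le c_0/2$.

*A translate that the dictionary misses.* Concatenate the feature maps into $\Phi$, so $\|\Phi\|^2\le P$. Let $\Phi_R$ equal $\Phi$ on $[-R,R]^d$ and zero elsewhere. By Plancherel's theorem and (9),
$$\frac1{\log\Lambda}\int_0^{\log\Lambda}\!\!\int_{\mathbb R^d}\Big\|\int\Phi_R(t+x)\,d\alpha_s(x)\Big\|^2dt\,ds\le\frac{2\pi P\,(2R)^d}{r\log\Lambda}.$$
Restrict $t$ to $\|t\|_\infty\le R-\sqrt R$. As $R\to\infty$, this region has volume $(1-o(1))(2R)^d$. On it, replacing $\Phi_R$ by $\Phi$ changes the inner integral by $o(1)$, uniformly in $s$ and $t$. Thus some translate $\alpha$ of some $\alpha_s$ has
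$$\sum_p\|\alpha\|_{\kappa_p}^2\le\frac{7P}{r\log\Lambda}.$$
Taking the supremum of (5) over $f\in\mathcal B(h_{e^s})$ gives $c_0/2\le C\sqrt{7P/(r\log\Lambda)}$. ∎

## Appendix D: Proof of Lemma 4

Let $\nu=\mathcal N(0,I/(\gamma d))$, $u=\gamma_p/\gamma$ and $\alpha_p=\nu-\vartheta(u)\delta_0$. At a frequency $v$ of $\kappa_p$, we have $\hat\nu(v)=\phi(\log u+Y)$, whose mean is $\vartheta(u)$. By (7),
$$\|\alpha_p\|_{\kappa_p}^2=\operatorname{Var}\phi(\log u+Y)\le6/(e^2d)\le1/d.$$
Moreover, $\int f\,d\alpha_p=\vartheta(1)-\vartheta(u)$ and $|\alpha_p|\le2\mu$. For $g\in C\mathcal B(\kappa_p)$, it follows that
$$2\,\mathbb E_\mu|f-g|\ge\Big|\int(f-g)\,d\alpha_p\Big|\ge|\vartheta(1)-\vartheta(u)|-C/\sqrt d.\qquad∎$$

## Appendix E: Proof of Lemma 5

A multilinear polynomial attains its extrema over $[0,1]^b$ at vertices. Hence $t\mapsto q(t,\dots,t)$ is bounded by 2 on $[0,1]$, and by symmetry it has weight $W$. Its coefficients in the basis $T_j(2t-1)$ are at most 4 in absolute value, and $T_j(2t-1)$ has weight $T_j(3)\le6^j$. Therefore $W\le5\cdot6^r$, where $r=O(\sqrt{bL})$.

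Let $\tilde q$ be the average of $W\operatorname{sign}(q_S)\prod_{l\in S}u_l$ over the $N$ drawn sets. By Hoeffding's inequality, $|\tilde q-q|>\varepsilon^2/2$ at a given vertex with probability at most $2e^{-(b+1)}$. With positive probability this happens at no vertex. Then $|\tilde q(u)-u_1\cdots u_b|\le\varepsilon^2$ on all of $[0,1]^b$.

Given a product kernel $h$, let $u_l$ be the product of its factors in block $l$. Then $h'=\tilde q(u)$ is within $\varepsilon^2$ of $h$. It is a signed sum of dictionary kernels with total absolute coefficient at most $W$. Replacing each coefficient by its absolute value gives the cover. The size is at most $NM^{2dr/b}$, as claimed.

For (4), use $h'=q(u)$ with $b=d$. Symmetry gives $|q_S|\le W/\binom d{|S|}$. Since $u_i\preceq M\bar h_i$, the Schur product theorem yields $h'\preceq(r+1)WM^r\kappa$. ∎

## Appendix F: Proof of Lemma 6

We use the pattern matrix of Sherstov [16]. For $P=1$, the conclusion is essentially the known bound for set disjointness [14]–[16]. The high-moment estimate is what extends it to large dictionaries.

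Let $r=\deg_{2\varepsilon}(b)$ and $\chi_S(z)=\prod_{l\in S}z_l$. Linear programming duality gives $\psi:\{\pm1\}^b\to\mathbb R$ with
$$\sum_z|\psi(z)|=1,\qquad\psi(1,\dots,1)>2\varepsilon,\qquad\psi_S:=\sum_z\psi(z)\chi_S(z)=0\ \text{ for }|S|<r.$$

Let $s=\lfloor d/(2b)\rfloor\ge8$, and label $2bs$ coordinates by $[b]\times[s]\times\{\pm1\}$. For $i\in[s]^b$ and $w\in\{\pm1\}^b$, let $x(i,w)$ equal $R$ at the coordinates $(l,i_l,w_l)$ and zero elsewhere. For $a\in\{\pm1\}^{b\times s}$, define
$$Z(a)=\{(l,j,-a_{l,j})\}_{l,j},\qquad\alpha_a=s^{-b}\sum_{i,w}\psi(z)\,\delta_{x(i,w)},\quad\text{where }z_l=w_la_{l,i_l}.$$
Then $\|\alpha_a\|_1=1$ and $f_{Z(a)}(x(i,w))=\exp(-R^2\#\{l:z_l=-1\})$. For large $R$, we get $\int f_{Z(a)}\,d\alpha_a\ge2\varepsilon$. By (5),
$$\max_p\|\alpha_a\|_{\kappa_p}\ge\varepsilon/C\quad\text{for every }a.\tag{10}$$

Now fix any kernel, with feature map $\Phi$. Expand $\Phi(x(i,w))=\sum_S\Phi_{i,S}\chi_S(w)$, where $\sum_S\|\Phi_{i,S}\|^2\le1$. Then
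$$F(a):=\int\Phi\,d\alpha_a=\sum_{|S|\ge r}\psi_S\,\mathbb E_i\Big[\Phi_{i,S}\prod_{l\in S}a_{l,i_l}\Big].$$
The Fourier coefficient of $F$ indexed by $S$ and $i_S=(i_l)_{l\in S}$ is $\psi_Ss^{-|S|}\mathbb E[\Phi_{i,S}\mid i_S]$. For fixed $S$, the squared norms of these coefficients sum to at most $s^{-|S|}\mathbb E_i\|\Phi_{i,S}\|^2$.

For $q\ge2$ and uniform $a$, Bonami's inequality [29] states that
$$(\mathbb E\|F\|^q)^{2/q}\le\sum_U(q-1)^{|U|}\|\hat F(U)\|^2.$$
Its Hilbert-valued form follows from the scalar one by Minkowski's inequality in $L^{q/2}$. With $q=1+s/8\ge d/(16b)$, the right side is at most $8^{-r}$. Hence $\mathbb E\|F\|^q\le e^{-rq}$.

Summing over the dictionary and using (10) gives $(\varepsilon/C)^q\le Pe^{-rq}$. Thus $\log P\ge q(r-\ell)$, which proves the lemma when $r\ge\ell$. Otherwise the claim is trivial. ∎

## Appendix G: Proof of Lemma 7

We first expand $h_A$ into nearly isotropic Gaussians. The expansion uses the random-walk approximation of powers [30], with a damping factor in the spirit of [31].

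*Polynomial approximation.* Let $R=120\Lambda L$, $N=\lceil R/\theta\rceil$ and $\theta'=R/N\in[\theta/2,\theta]$. Put
$$u=\frac{\|z\|^2}{120L},\qquad y=e^{-z^{\mathsf T}Az/N},\qquad\xi=1-\frac{1-y}{\theta'}\in[1-u,1].$$
Let $S$ be a sum of $N$ independent steps, equal to $\pm1$ with probability $\theta'/2$ each and to 0 otherwise. Then
$$h_A=(1-\theta'+\theta'\xi)^N=\mathbb E\,T_{|S|}(\xi),$$
as one checks by setting $\xi=\cos\tau$. Since $\operatorname{Var}S=R$, Bernstein's inequality gives $\Pr(|S|>J)\le2\varepsilon^5$. Let $q=\mathbb E[T_{|S|}(\xi)\mathbf 1_{|S|\le J}]$. For $u\le1$, we have $|q-h_A|\le2\varepsilon^5$. For $u>1$, we have $|q|\le(2u)^J\le e^{uJ}$.

*Damping.* Let $y_0=e^{-4u}$ and $\chi=\Pr(\mathrm{Bin}(2J,y_0)\ge J)$. Then
$$\chi\le(4y_0)^J,\qquad1-\chi\le(4(1-y_0))^J.$$
If $\|z\|^2\le3L$, then $1-\chi\le0.4^J\le\varepsilon^3$. Otherwise $h_A\le\varepsilon^3$. If $u>1$, then $\chi\le e^{-2uJ}$, so $|\chi q|\le e^{-J}\le\varepsilon^3$. Together these give $|h_A-\chi q|\le2\varepsilon^3\le\varepsilon^2/2$ for all $z$.

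As a polynomial in $y_0$, $\chi$ has weight at most $9^J$ and only degrees $J,\dots,2J$. As a polynomial in $y$, $q$ has weight at most $(6/\theta')^J$, since $T_j$ has weight at most $3^j$. Each monomial $y_0^iy^j$ equals $h_B$ with $B=\gamma_iI+jA/N$, and
$$\gamma_iI\preceq B\preceq(1+\theta)\gamma_iI.\tag{11}$$
So $\chi q$ is a signed sum of such kernels, with total absolute coefficient at most $W=(108/\theta)^J$.

*Single kernel.* By (1) and (11), $h_B\preceq e^{\theta d/2}h_{(1+\theta)\gamma_i}$. This gives a cover with mass $(J+1)We^{\theta d/2}$.

*Modulated dictionary.* Fix $\gamma=\gamma_i$ and let $\eta=\varepsilon^2/(8W)$. For $B$ as in (11),
$$h_B=e^{-\gamma\|z\|^2/2}\,\mathbb E[w_B(v)\cos(v^{\mathsf T}z)],\qquad v\sim\mathcal N(0,(1+2\theta)\gamma I),$$
where $w_B\le e^{\theta d}$ is the density of $\mathcal N(0,2B-\gamma I)$ relative to the law of $v$.

Let $\Delta_B$ be the largest error of the $Q$-sample estimate of this expectation over $\|z\|^2\le2\log(1/\eta)/\gamma$. Symmetrization and contraction [32] give
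$$\mathbb E\Delta_B=O\big(e^{\theta d}\sqrt{d\log(1/\eta)/Q}\big).$$
The bounded differences inequality gives $\Pr(\Delta_B>\mathbb E\Delta_B+\eta/2)\le\exp(-Q\eta^2e^{-2\theta d}/8)$. The set (11) has an $\eta\gamma$-net in operator norm of size at most $(3/\eta)^{d^2}$. Take $Q=\lceil c_2e^{2\theta d}d^2\eta^{-3}\rceil$ with $c_2$ large. Then, with positive probability, $\Delta_B\le\eta$ throughout the net. By independence, this can hold for all $i$ at once.

At $z=0$, this shows that the sampled coefficients sum to at most 2. Outside the ball, the factor $e^{-\gamma\|z\|^2/2}\le\eta$ limits the error to $3\eta$. Moving $B$ to the net costs at most $\eta\gamma\|z\|^2e^{-\gamma\|z\|^2}\le\eta$. Each $h_B$ is thus within $4\eta$ of a nonnegative sum of dictionary kernels with total coefficient at most 2.

Substituting into $\chi q$ gives error at most $\varepsilon^2/2+4\eta W=\varepsilon^2$ and mass $2W$. The dictionary has $(J+1)Q$ kernels. ∎

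## Appendix H: Proof of Lemma 8

*The targets.* Let $d'=\lfloor d/2\rfloor$, and let $G$ be a $d'\times d'$ standard Gaussian matrix. The event $\mathcal E=\{\|G\|\le3\sqrt{d'}\}$ has probability at least $1/2$ [33]. With $x_1,x_2$ the first two blocks of $d'$ coordinates, let
$$f_G(x)=\exp\Big(-\|x\|^2-\frac\Lambda{20}\big\|x_2-Gx_1/\sqrt{d'}\big\|^2\Big).$$
On $\mathcal E$, this equals $h_A(0,x)$ with $I\preceq A\preceq(1+\Lambda/2)I\preceq\Lambda I$.

For a unit vector $u\in\mathbb R^{d'}$ and any $v\in\mathbb R^{d'}$, put $x(u,v)=\sqrt{L/40}\,(u,v/\sqrt{d'})$, padded with a zero if $d$ is odd. Let $w(x)=\min\{1,e^{\|x\|^2-L/4}\}$. Then
$$(wf_G)(x(u,v))\le e^{-L/4}\exp\Big(-\frac{\Lambda L\|v-Gu\|^2}{800d'}\Big),$$
with equality on $\mathcal E$ when $v=Gu$.

For $|t|\le1$, let $\nu_{G,t}$ be the law of $x(u,\,tGu+\sqrt{1-t^2}\,g)$, where $u$ is uniform on the sphere and $g$ is standard Gaussian. On $\mathcal E$, we have $\int wf_G\,d\nu_{G,1}=e^{-L/4}$. For $|t|\le t_0:=\sqrt{1-1/\Lambda}$, integrating over $g$ gives
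$$\int wf_G\,d\nu_{G,t}\le e^{-L/4}\Big(1+\frac L{400d'}\Big)^{-d'/2}\le e^{-L/4-L/1600}.$$

*The signed measures.* Let $j=n_0-1$, which is positive for small $\varepsilon$. Let $t_i$ range over the $j+1$ extreme points of $T_j(t/t_0)$ in $[-t_0,t_0]$. Lagrange interpolation writes the value at 1 of every polynomial of degree at most $j$ as a fixed combination of its values at the $t_i$. The coefficients $\lambda_i$ alternate in sign, so
$$\sum_i|\lambda_i|=T_j(1/t_0)\le e^{2j/\sqrt\Lambda}\le e^{L/3200}.$$
Set
$$\psi=\tfrac12e^{-L/3200}\Big(\delta_1-\sum_i\lambda_i\delta_{t_i}\Big),\qquad\alpha_G=w\cdot\int\nu_{G,t}\,d\psi(t).$$
Both have total variation at most 1, and $\psi$ annihilates polynomials of degree below $n_0$. On $\mathcal E$, for small $\varepsilon$,
$$\int f_G\,d\alpha_G\ge\tfrac12e^{-L/4-L/3200}(1-e^{-L/3200})\ge2\varepsilon.$$
By (5),
$$\max_p\|\alpha_G\|_{\kappa_p}\ge\varepsilon/C\quad\text{on }\mathcal E.\tag{12}$$

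*The moment bound.* We claim that for every kernel $\kappa$ and every even $q$ with $2\le q\le d'$,
$$\mathbb E\|\alpha_G\|_\kappa^q\le(c_3n_0q/d)^{n_0q/4}.\tag{13}$$

The operator $U_t\varphi(y)=\mathbb E\varphi(ty+\sqrt{1-t^2}g)$ multiplies the Hermite component of degree $i$ by $t^i$. Let $\varphi_u(v)=(w\Phi)(x(u,v))$ and $H_u=\int U_t\varphi_u\,d\psi(t)$. Then $\|H_u\|\le1$ pointwise, and $H_u$ has no component of degree below $n_0$. Consequently,
$$\|U_\rho H_u\|_{L^2}\le\rho^{n_0},\qquad0\le\rho\le1.$$
Since $\int\Phi\,d\alpha_G=\mathbb E_uH_u(Gu)$, independent copies $u_1,\dots,u_q$ give
$$\mathbb E\|\alpha_G\|_\kappa^q=\mathbb E_{u_1,\dots,u_q}\mathbb E_G\prod_{l=1}^{q/2}\big\langle H_{u_{2l-1}}(Gu_{2l-1}),H_{u_{2l}}(Gu_{2l})\big\rangle.\tag{14}$$

Fix the $u_l$. Write their Gram matrix as $I+E$, and put $\rho=\|E\|^{1/2}$, which is almost surely positive. If $\rho\ge1$, we bound the inner expectation in (14) by 1.

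If $\rho<1$, then $(Gu_l)_l$ has the law of $(\rho X_l+\sqrt{1-\rho^2}\,g_l)_l$. Here the $g_l$ are independent standard Gaussians, and $(X_l)_l$ is an independent centered Gaussian vector with covariance $(I+E/\rho^2)\otimes I$. This covariance lies between $0$ and $2I$, and its diagonal blocks are identities. Averaging over the $g_l$ replaces each $H_{u_l}(Gu_l)$ in (14) by $U_\rho H_{u_l}(X_l)$.

We now use the Gaussian Brascamp–Lieb inequality [34, Thm. 1(i)]: if standard Gaussian vectors $X_l$ are jointly Gaussian with joint covariance at most $2I$, then $\mathbb E\prod_lF_l(X_l)\le\prod_l\|F_l\|_{L^2}$ for all nonnegative measurable $F_l$. Taking $F_l=\|U_\rho H_{u_l}\|$ bounds the inner expectation by $\rho^{n_0q}$. Hence
$$\mathbb E\|\alpha_G\|_\kappa^q\le\mathbb E\min\{1,\|E\|\}^{n_0q/2}.$$

Realize the $u_l$ as the normalized columns of a $d'\times q$ standard Gaussian matrix with singular values $s_i$, and let $\sigma=\max_i|s_i/\sqrt{d'}-1|$. If $\sigma\le1/9$, the eigenvalues of $I+E$ lie between $\big(\frac{1-\sigma}{1+\sigma}\big)^2$ and $\big(\frac{1+\sigma}{1-\sigma}\big)^2$. Thus $\min\{1,\|E\|\}\le9\sigma$ always. By [33, Cor. 5.35],
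$$\Pr\big(\sqrt{d'}\,\sigma>\sqrt q+\tau\big)\le2e^{-\tau^2/2}\quad\text{for all }\tau\ge0.$$
The $L^{n_0q/2}$ norm of $\sigma$ is therefore $O(\sqrt{n_0q/d})$, which proves (13).

*Conclusion.* Let $q$ be the least positive even integer with $n_0q\ge\log(2P)$. Then $n_0q\le3(n+\log P)$, and so $q\le d'$ for small $c$. Combining (12) and (13),
$$\tfrac12(\varepsilon/C)^q\le P\Big(\frac{3c_3(n+\log P)}d\Big)^{n_0q/4}.$$
Taking logarithms and using $\log(2P)/q\le n_0$ proves the lemma. ∎
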